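# Near-Optimal Parallel Sampling on Every Computation Graph via Speculative Execution

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized computation of depth $D$ ordinarily needs $D$ serial rounds. When the computation is a single sequence, speculative decoding uses a cheap approximation to do better without altering the output distribution. We determine, up to polylogarithmic factors, how far speculation can go on *every* directed acyclic graph. Mark each of the $N$ nodes with probability equal to the squared Hellinger distance between its true and approximate distributions, and let $\Lambda$ be the expected largest number of marks on a path. We give an exact sampler that takes $O((1+\Lambda)\log^3N)$ rounds and $(1+\eta)N$ target calls in expectation, for any fixed $\eta>0$. It needs no assumption on the errors and no advance knowledge of them. Conversely, on every graph, any sampler with polynomially many parallel calls needs $\Omega(\Lambda/\log N)-2$ rounds when the target's conditional distributions are independent and centered on the approximation. For graphs of bounded in-degree we also obtain a speedup that does not decay with the size of the system. Finally, we show that no bound in terms of $\Lambda$ and polylogarithmic factors holds when the graph depends on the sampled values.

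## 1 Introduction

Many expensive computations consist of random steps that wait for each other. A language model waits for the previous token, a site in a physical simulation waits for its neighbors, and an agent waits for other agents and for a simulator. However many processors are available, direct execution takes as long as the longest chain of dependencies.

Leviathan, Kalman and Matias (2023) introduced *stochastic speculative execution* to shorten such waits. An approximation model guesses future values, the target model is evaluated on the guesses in parallel, and a randomized correction restores the exact distribution. They developed the idea for token sequences and closed by proposing it for other computations, including physics simulation and reinforcement learning. To our knowledge, the theory has since remained a theory of sequences. For a general dependency graph, it has not been known what replaces the depth as the limit on running time.

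The two obvious extensions both lose polynomial factors. If each node has error $\varepsilon$, correcting the nodes separately causes rejections at rate about $\varepsilon$. Verifying many nodes jointly lets their errors cancel, and can lower the rate to about $\varepsilon^2$ (Sun et al., 2025; Anari et al., 2025). But flattening the graph into one sequence for this purpose makes unrelated nodes wait for each other. The right groups to verify depend on where the errors are, and the errors depend on values that have not been sampled yet.

Our key observation is that the groups can be discovered during the run. We toss an artificial coin at each completed node, with bias equal to its squared Hellinger error, and we group nodes by which members of a small random set descend from them. After polylogarithmically many rounds, every node under consideration is either finished or has a new ancestor whose coin came up heads. The running time is therefore governed by a last-passage percolation value $\Lambda$.

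Our contributions are:

1. An exact sampler for every graph, target and approximation, with $\tilde O(1+\Lambda)$ rounds and an arbitrarily small fraction of wasted target calls (Theorems 3.4 and 3.6).
2. A lower bound in terms of the same $\Lambda$, for every graph and every algorithm, including approximate ones (Theorem 3.7).
3. A size-independent speedup for local systems (Theorem 3.11). On lattices it is, up to logarithms, the square of the speedup from correcting nodes separately.
4. A proof that the graph must be known in advance for the first result to hold (Theorem 4.1).

## 2 Speculative Execution on Graphs

### 2.1 Overview

Let $G$ be a directed acyclic graph on a set $V$ of $N\ge2$ nodes, whose longest path has $D$ nodes. Write $u<v$ when $u$ is a strict ancestor of $v$. A *chain* is a set of pairwise comparable nodes, or equivalently a subset of a path.

Each node takes a value in a countable set. For each assignment $y_{<v}$ to the ancestors of $v$ there is a *target row* $p_v(\cdot\mid y_{<v})$ and an *approximate row* $q_v(\cdot\mid y_{<v})$, both probability distributions. We want a sample from

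$$P(y)=\prod_{v}p_v(y_v\mid y_{<v}).$$

A *call* returns one row. A *round* is a parallel batch of target calls. Deterministic steps are rows that are point masses. Our upper bounds also hold for densities, with integrals in place of sums.

We measure the error at a node by the squared Hellinger distance

$$h_v(y)=1-\sum_a\sqrt{p_v(a\mid y_{<v})\,q_v(a\mid y_{<v})}\in[0,1].$$

The algorithm gradually *commits* final values to nodes. On committing $v$, it *marks* $v$ with probability $h_v(y)$, using a fresh coin. Marks are used only for scheduling.

### 2.2 Verifying a Window

A *window* is a list of $\gamma$ uncommitted nodes in which every ancestor of a listed node is committed or appears earlier in the list. Given the committed values, $p$ and $q$ define autoregressive models on the window. For a string $y$ of values we write $p(y),q(y)$ for its probabilities and $p(a\mid y),q(a\mid y)$ for the next rows.

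We process a window by the block verification of Sun et al. (2025), in the following form. Set $\mu(\varnothing)=1$ and $\mu(ya)=\min\{\mu(y)p(a\mid y),\,q(ya)\}$. Define

$$o(ya)=\begin{cases}\mu(y)p(a\mid y)-\mu(ya)&|y|<\gamma-1,\\ \mu(y)p(a\mid y)&|y|=\gamma-1,\end{cases}\qquad e(y)=\sum_a o(ya).$$

**Verify.** Draft $X_1,\dots,X_{\gamma-1}$ from $q$ and obtain the $\gamma$ target rows along the draft in one round. Scan the prefixes $y$ of the draft from longest to shortest, including the empty prefix. Stop at $y$ with probability $e(y)/(q(y)-\mu(y)+e(y))$. Then draw $a$ with probability $o(ya)/e(y)$ and commit $ya$.

It is useful to view this procedure as ordinary sampling with a stopping rule.

**Lemma 2.1.** *Let $Y\sim p$ on the window, let $U$ be independent and uniform on $(0,1)$, and let $\rho_t=q(Y_{1:t})/p(Y_{1:t})$. Let $\tau$ be the first $t$ with $\rho_t<U$, or $\gamma$ if there is none. The string committed by Verify is distributed as $Y_{1:\tau}$.*

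**Corollary 2.2.** *Suppose a scheduler verifies disjoint windows in each round until all nodes are committed. Suppose it chooses them using only its own coins and the history of committed values and marks. Then the final values $Y$ have law $P$, and given $Y$ the marks are independent with probabilities $h_v(Y)$.*

Both statements are proved in Appendix A.1.

### 2.3 Scheduling the Windows

Fix $\eta\in(0,1]$, put $\theta=\eta^2/512$, and choose a lookahead $L\in\{1,2,\dots,\infty\}$.

A *block* is a set of uncommitted nodes. It is *ready* if all its ancestors outside the block are committed. To *run* a ready block, list it in topological order and repeatedly verify its next $1+\lfloor\theta n\rfloor$ nodes, or all that remain if there are fewer. Here $n$ is the number of nodes this run has committed so far. The run ends when the block is exhausted or a window produces a mark.

For a set $A$ of nodes and $u\in A$, let $F(u)=\{v\in A:v\ge u\}$. Put $\lambda=6\ln(2N)$. If $|F(u)|\le M$ for all $u\in A$, call $\Pi\subseteq A$ a *pivot set* when, for all $u,u'\in A$:

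- **(P1)** $|\Pi\cap F(u)|\le2\lambda$.
- **(P2)** If $|F(u)\setminus F(u')|>M/2$, then $\Pi$ meets $F(u)\setminus F(u')$.

To find one, include each node of $A$ independently with probability $\min(1,\lambda/M)$. If this probability is 1, both properties hold. Otherwise (P1) fails for a given $u$ with probability at most $e^{-\lambda/3}$, by the Chernoff bound, and (P2) fails for a given pair with probability at most $e^{-\lambda/2}$. The total failure probability is below $1/2$, so we check and retry. This takes expected polynomial time and no calls.

**Algorithm 1: SpeculativeGraphExecution**

```
while some node is uncommitted:                            # a phase
    A ← uncommitted nodes with no chain of L
        uncommitted nodes among their strict ancestors
    for M = 2^⌈log₂ N⌉, ..., 4, 2, 1:                      # a pass
        find a pivot set Π for A and M
        S(u) ← Π ∩ F(u) for each u in A
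        split A into blocks of nodes with equal S(u)
        for j = ⌊2λ⌋, ..., 1, 0:                           # a stage
            run all ready blocks with |S| = j in parallel,
            and wait for these runs to end
        remove from A all committed nodes, and all
        descendants of nodes marked in this pass
```

Lemma 3.3 shows that the condition $|F(u)|\le M$ always holds. By Corollary 2.2 the output has law exactly $P$. A round makes at most one call per node.

## 3 Analysis

### 3.1 Number of Rounds

**Definition 3.1.** Draw $Y\sim P$ and mark each node independently with probability $h_v(Y)$. Let $\ell$ be the largest number of marks on a path. The *speculative depth* is $\Lambda=\mathbb E\ell$. We write $\Lambda_G(\delta)$ for its value when every node is marked with probability $\delta$.

We first show that a window is unlikely to be cut short unless it has a fair chance of producing a mark.

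**Lemma 3.2.** *For any window, let $m$ be the probability that Verify commits a node that gets marked. Then $\Pr(\tau<\gamma)\le16\sqrt m$.*

*Proof.* Use Lemma 2.1, revealing each value together with its mark $Z_t\in\{0,1\}$. Condition on $U=u$, and let $m(u)$ be the conditional probability of a mark among the first $\tau$ nodes.

The error $h_t$ is determined before step $t$. Given the past, $\sqrt{\rho_t}$ has mean $(1-h_t)\sqrt{\rho_{t-1}}$ and $\rho_t$ has mean at most $\rho_{t-1}$. Hence $g_t=(1-\sqrt{\rho_t})^2$ starts at 0 and has conditional expected increment at most $2h_t\sqrt{\rho_{t-1}}$.

Let $\sigma$ be the minimum of $\tau$ and the first $t$ with $Z_t=1$ or $\rho_t>4$. Then

$$\mathbb E g_\sigma\le4\,\mathbb E\sum_{t\le\sigma}h_t=4\,\mathbb E\sum_{t\le\sigma}Z_t\le4m(u).$$

If $\tau<\gamma$ and none of the first $\tau$ nodes is marked, then $\rho_\sigma<u$ or $\rho_\sigma>4$. Either way $g_\sigma\ge(1-u)^2/4$. So this event has conditional probability at most $16m(u)/(1-u)^2$.

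The function $m(u)$ is nonincreasing and has integral $m$, so $m(u)\le2m$ for $u\ge1/2$. Integrating separately below and above $1/2$ gives

$$\Pr(\tau<\gamma)\le m+64m+\int_0^\infty\min\{1,32m/s^2\}\,ds=65m+2\sqrt{32m}.$$

This is at most $16\sqrt m$ when $\sqrt m\le1/16$. For larger $m$ the claim is trivial. ∎

**Lemma 3.3.** *At the start of the pass with parameter $M$, every $u\in A$ has $|F(u)|\le M$. At the end of each phase, $A$ is empty.*

*Proof.* At the start of every pass, all uncommitted ancestors of a node of $A$ lie in $A$. This holds when $A$ is defined, and the removal step preserves it.

Fix a pass, with $A$, $F$ and $S$ as at its start. We claim that if $u\in A$ is uncommitted at its end, then some node $u^*$ marked in the pass satisfies $S(u)\subseteq S(u^*)$. We use downward induction on $|S(u)|$.

If the block of $u$ was run, the run ended with a mark in that block, and the claim holds. Otherwise, at the start of its stage the block had an uncommitted ancestor $u'$ outside it. Then $u'\in A$ and $S(u')\supsetneq S(u)$. The stage of $u'$ had already passed, so $u'$ is still uncommitted at the end of the pass. Apply the induction hypothesis to $u'$.

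By the claim, $\Pi$ misses $F(u)\setminus F(u^*)$, so this set has at most $M/2$ elements by (P2). All of $F(u^*)$ is removed from $A$. Thus the new $F(u)$ has size at most $M/2$. Since $u\in F(u)$ for every $u\in A$, no node survives the pass with $M=1$. ∎

**Theorem 3.4.** *For all $G$, $p$ and $q$, the expected number of rounds of Algorithm 1 is*

$$O\big(\eta^{-2}\log^3N\cdot(1+\Lambda+D/L)\big).$$

*Proof.* Give a chain the score (number of marks) + (number of nodes)$/L$. We claim that a node $v$ uncommitted after phase $i$ has a chain of score at least $i$ among its strict ancestors. For $i=0$ take the empty chain. For $i\ge1$ there are two cases.

- If $v$ was not placed in $A$ in phase $i$, there is a chain $u_1<\dots<u_L<v$ of nodes uncommitted after phase $i-1$. Append these $L$ nodes to the chain for $u_1$.
- Otherwise, by Lemma 3.3, $v$ has an ancestor $u^*$ that was committed and marked in phase $i$. Append $u^*$ to the chain for $u^*$.

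So there are at most $1+\ell+D/L$ phases. By Corollary 2.2 their expected number is at most $1+\Lambda+D/L$.

Next, call a window *successful* if it is committed in full or produces a mark. By Lemma 3.2, this has conditional probability at least $\max(1-16\sqrt m,\,m)\ge\kappa:=2^{-10}$, whatever the past. A successful window either ends its run or raises $n$ to at least $\max(n+1,(1+\theta)n)$. A run therefore ends within $s=O(\theta^{-1}\log N)$ successes. It lasts more than $r$ rounds with probability at most

$$\Pr(\mathrm{Bin}(r,\kappa)<s)\le2^s(1-\kappa/2)^r.$$

A union bound over at most $N$ blocks shows that a stage has conditional expected length $O(\theta^{-1}\log N)$. A phase has $O(\log^2N)$ stages. Whether a phase takes place is determined by the past, so we may multiply the resulting bound per phase by the expected number of phases. ∎

### 3.2 Walltime Improvement

Let a target call take time 1 and an approximation call take time $c\in(0,1]$. Following Leviathan et al. (2023), we assume enough processors and count only time spent in calls.

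**Corollary 3.5.** *With $L=\lceil1/c\rceil$, the expected walltime is $O(\eta^{-2}\log^3N\cdot(1+\Lambda+cD))$, compared with $D$ for direct execution.*

*Proof.* A chain in $A$ has at most $L$ nodes, and incomparable nodes can be drafted concurrently. A round therefore takes time at most $1+cL\le3$. ∎

### 3.3 Number of Calls

Direct execution makes $N$ target calls. Algorithm 1 makes barely more.

**Theorem 3.6.** *Algorithm 1 makes at most $(1+\eta)N$ target calls in expectation, and equally many approximation calls.*

*Proof.* Index the windows by $i$. Let $m_i$ be the probability of a mark in window $i$, given the past, and let $W=\mathbb E\sum_i\gamma_i$, which is finite. A window wastes no calls if it is committed in full, and at most $\gamma_i-1$ otherwise. Lemma 3.2 and Cauchy–Schwarz give

$$W-N\le16\,\mathbb E\sum_i(\gamma_i-1)\sqrt{m_i}\le16\sqrt{W\cdot\mathbb E\sum_i(\gamma_i-1)m_i}.$$

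The last expectation equals the expected sum of $\gamma_i-1$ over the windows that produce a mark. Each run has at most one such window, and its $\gamma_i-1$ is at most $\theta$ times the number of nodes the run commits. The sum is thus at most $\theta N$.

With $x=W/N$ we obtain $x\le1+\eta\sqrt{x/2}$. This forces $x\le2$, and then $x\le1+\eta$. ∎

### 3.4 Optimality

An algorithm with $p$ built into it needs no calls, so a lower bound must specify what is unknown. We let the target be random, with the approximation as its mean. The algorithm may know $G$, $q$ and the law of the target. It may call any row at any time and perform unlimited computation.

**Theorem 3.7.** *Let $G$ be any graph. Let the target rows be independent random distributions with $\mathbb E\,p_v(\cdot\mid x)=q_v(\cdot\mid x)$. Suppose an algorithm makes at most $B$ calls per round and, for each $p$, has output law within total variation distance $\zeta$ of $P$. Let $R$ be its number of rounds and let $J=6\ln(3B(N+1)^3)+1$. Then for every $r\ge0$,*

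$$\Pr(R\le r)\le\Pr\big(\ell\le J(r+1)\big)+\zeta+\frac1{N+1}.$$

*If $\zeta=0$, then $\mathbb ER\ge\Lambda/J-2$. Here probabilities and $\Lambda$ are also averaged over $p$.*

The proof is in Appendix A.2. For polynomial $B$, Algorithm 1 with $L=\infty$ and fixed $\eta$ thus minimizes $1+\mathbb ER$ to within a factor $O(\log^4N)$. It does so for all these laws at once, without knowing which one applies.

The logarithm in the lower bound is necessary. On a path with binary values, $B$ calls cover all continuations for about $\log_2B$ steps.

The theorem also settles the worst case for each fixed approximation, up to logarithms.

**Corollary 3.8.** *Fix any $G$, any $q$ on value sets of size at least 2, any $0<\delta\le1/4$, and $B\ge N$. Let $R^*$ be the least worst-case expected number of rounds of an exact sampler, over targets whose rows all have error at most $\delta$. Then*

$$\frac{\Lambda_G(\delta)}{16J}-2\ \le\ R^*\ \le\ O\big(\log^3N\cdot(1+\Lambda_G(\delta))\big).$$

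*Proof.* For these targets $\Lambda\le\Lambda_G(\delta)$, which gives the upper bound.

For the lower bound, each row of $q$ gives some symbol probability at most $1/2$. The point mass at that symbol has error at least $1-2^{-1/2}>1/4$. By continuity there is a row $q'$ with error exactly $\delta$. Let each target row independently equal $q$ or $q'$ with equal probability, and let $\bar q=(q+q')/2$.

Pointwise, both $|\sqrt{\bar q}-\sqrt q|$ and $|\sqrt{\bar q}-\sqrt{q'}|$ are at least $|\sqrt q-\sqrt{q'}|/4$. So every target row has error at least $\delta/16$ relative to $\bar q$. Apply Theorem 3.7 with $\bar q$ in place of $q$. Finally, keeping each mark with probability $1/16$ shows that $\Lambda_G(\delta/16)\ge\Lambda_G(\delta)/16$. ∎

The hard targets depend on all ancestors. They can be made to depend only on parents by letting each value carry a copy of its inputs. Some such richness of the values is needed, since a small table of rows can be read in one round.

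### 3.5 Calculating $\Lambda$

On a path, $\Lambda=\sum_v\mathbb Eh_v(Y)$. When all rows are point masses, $\Lambda$ is the largest number of mispredictions on a path. For a general graph, counting ancestors gives a lower bound.

**Lemma 3.9.** *Fix an integer $k\ge1$. Let $U_1=V$, and let $U_{t+1}$ consist of the nodes with at least $k$ strict ancestors in $U_t$. If $U_H$ is nonempty, then $\Lambda_G(\delta)\ge(1-e^{-k\delta})(H-1)$.*

*Proof.* The sets $U_t$ decrease with $t$. Any $v\in U_{t+1}$ has at least $k$ ancestors in $U_t\setminus U_{t+1}$, as we see by taking a minimal node $v'\le v$ of $U_{t+1}$. Start at a node of $U_H$. For $t=H-1,\dots,1$, move to an ancestor in $U_t\setminus U_{t+1}$, choosing a marked one if possible. Each step inspects at least $k$ fresh marks. ∎

The *$d$-dimensional lattice computation* has nodes $\{1,\dots,T\}\times(\mathbb Z/s\mathbb Z)^d$, with an edge from $(t,x)$ to $(t+1,x')$ whenever $\|x-x'\|_\infty\le1$.

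**Corollary 3.10.** *Let $r=\lceil\delta^{-1/(d+1)}\rceil$. If $s\ge r$ and $T\ge r(2+\ln N)$, the lattice has $\Lambda_G(\delta)=\Theta_d(T\delta^{1/(d+1)})$.*

*Proof.* A node after time $r$ has at least $k=\lceil r^{d+1}/(d+1)\rceil$ ancestors in the preceding $r$ time steps. Lemma 3.9 therefore applies with $H-1=\lfloor(T-1)/r\rfloor$ and $k\delta\ge1/(d+1)$.

For the upper bound, a node has at most $(3g)^d$ descendants $g$ steps later, and the time gaps of a chain sum to at most $T$. For any $z>0$, the expected number of marked chains with $j+1$ nodes is thus at most

$$Ne^{zT}\Big(\delta\sum_{g\ge1}(3g)^de^{-zg}\Big)^j\le Ne^{zT}\big(C_d\,\delta z^{-d-1}\big)^j.$$

Taking $z=(eC_d\delta)^{1/(d+1)}$ gives $\Pr(\ell>j)\le Ne^{zT-j}$. Hence $\Lambda_G(\delta)\le zT+\ln N+O(1)$. ∎

### 3.6 Choosing the Blocks in Advance

For a very large system, the factor $\log^3N$ can outweigh the gain. If the system is local and an error bound is known, the factor can be made independent of $N$.

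**Theorem 3.11.** *Suppose $G$ has in-degree at most $\Delta$, where $\Delta\ge1$, and every row has error at most a known $\delta\in(0,1]$. There is an exact sampler that makes at most $2N$ target calls in expectation and whose expected number of rounds is*

$$O\big(\log^3(2\Delta/\delta)\cdot(1+\Lambda_G(\delta))+\log N\big).$$

The proof is in Appendix A.3.

## 4 Examples

### 4.1 Lattice Simulation

**Setup.** On the lattice, let every row of $q$ be a fair bit. Let every row of $p$ be a bit with mean $(1\pm\varepsilon)/2$, with independent uniform signs. Each row has total variation error $\varepsilon/2$ and the same squared Hellinger error $\delta\in[\varepsilon^2/8,\varepsilon^2/2]$. Fix $d$ and assume the conditions of Corollary 3.10.

One baseline treats a whole time step as a token. It accepts a drafted step with probability at most $(1-\delta)^{s^d}$, so its gain vanishes as the system grows.

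A stronger baseline is *node-wise speculation*. Each round drafts all uncommitted nodes and applies the speculative sampling test of Leviathan et al. (2023) at each. It commits every node whose uncommitted ancestors were all accepted, using the corrected value if the node itself was rejected.

Whether a node is committed in a given round does not depend on its own test. The committed tests therefore reject independently with probability $\varepsilon/2$. Node $v$ is committed in round one plus the largest number of rejections on a chain of its strict ancestors. So the expected number of rounds lies between $\Lambda_G(\varepsilon/2)$ and $\Lambda_G(\varepsilon/2)+1$.

**Results.** Corollary 3.10 gives the following.

| Method | Expected rounds |
|---|---|
| Direct execution | $T$ |
| One token per time step | $(1-o(1))T$ as $\varepsilon^2s^d\to\infty$ |
| Node-wise speculation | $\Theta(T\varepsilon^{1/(d+1)})$ |
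| Theorem 3.11 | $O(T\varepsilon^{2/(d+1)}\log^3(2/\varepsilon))$ |
| Any exact sampler | at least $\Omega(T\varepsilon^{2/(d+1)}/\log(BN))-2$ |

The upper bound also covers discretized Langevin dynamics with local forces. With step size $a$, noise variance $2a$ and force error at most $f$ per site, the Gaussian rows have error at most $\delta=af^2/16$.

### 4.2 Graphs That Depend on the Sampled Values

In a branching program, the value of a task determines which tasks it spawns. A call returns the row of a task specified by its lineage. We can define $\Lambda$ on the forest that is actually produced, and node-wise speculation applies as before. Theorem 3.4, however, has no analogue.

**Theorem 4.1.** *For all large $k$ there is a family of branching programs, sharing one approximation, such that:*

1. *Each program spawns $O(k^6)$ tasks in expectation and has $\Lambda=O(\log k)$.*
2. *Node-wise speculation takes $O(k)$ expected rounds on each program.*
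3. *Every exact sampler for the family with at most $B$ calls per round needs $\Omega(k/\log(2B))$ expected rounds on some program.*

The proof is in Appendix A.4. For this family, the original speculative sampling rule is already optimal up to a logarithm.

## 5 Related work

Speculative sampling is due to Leviathan et al. (2023) and Chen et al. (2023). Yin et al. (2024) analyze its rejections through total variation. Our Verify procedure is the block verification of Sun et al. (2025), and Lemma 2.1 reformulates their construction. Anari et al. (2025) exploit the quadratic gain of sequence-level acceptance for any-order autoregressive and diffusion models. Pankratov and Alistarh (2026) and Pan (2026) bound the number of tokens accepted per call. Pan's model with a fresh target row at each prefix is the closest precedent for the model of Theorem 3.7. In all these works the output is generated as one sequence, even when the drafts form a tree. We do not claim sharper bounds for that case.

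De Bortoli et al. (2025) and Kosmala et al. (2026) apply speculative sampling to Langevin and molecular dynamics, treating the full state as one token. Speculation on dependency graphs has a long history in systems, including local rollback (Jefferson, 1985), value prediction (Lipasti and Shen, 1996), and recent work on agent workflows (Fareed, 2026; Shen et al., 2026).

Our scheduling borrows two ideas. Layering a graph by ancestor counts comes from scheduling with communication delays (Papadimitriou and Yannakakis, 1990), where Maiti et al. (2020) show that duplicated jobs can be eliminated at polylogarithmic cost. Partitioning nodes by their relation to random pivots is used for parallel reachability by Jambulapati, Liu and Sidford (2019). In those problems the whole instance is given. In Algorithm 1 the errors are revealed only by sampling, and the schedule must not bias the sample.

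## 6 Discussion

We showed that one quantity, $\Lambda$, governs stochastic speculative execution on every fixed graph, up to polylogarithmic factors. The bound can be reached with almost no extra target calls. It also suggests how to judge an approximation model: by its squared Hellinger errors and by how they line up along paths.

The results are asymptotic. The constants are large, we report no experiments, and Algorithm 1 can be slower than direct execution unless $\Lambda$ is much smaller than $D$. We also assume that calls return full rows, and we do not charge for scheduling, communication or arithmetic on rows.

Several questions remain. We do not know the smallest possible polylogarithmic overhead. Target calls with very different latencies should lead to a weighted version of $\Lambda$. Theorem 4.1 rules out $\Lambda$ as the answer for general branching programs, and it would be interesting to identify the data-dependent graphs for which it remains correct.

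## A Appendix

### A.1 Correctness

*Proof of Lemma 2.1.* If $p(y)=0$ then $\mu(y)=0$. Otherwise, induction on $|y|$ gives

$$\mu(y)=p(y)\min_{0\le t\le|y|}\frac{q(y_{1:t})}{p(y_{1:t})}=\Pr\big(Y_{1:|y|}=y\text{ and }\rho_t\ge U\text{ for all }t\le|y|\big).$$

Hence $\Pr(Y_{1:\tau}=ya)=o(ya)$.

We claim that the probability that the draft begins with $y$ and the scan reaches $y$ is $q(y)-\mu(y)+e(y)$. For $|y|=\gamma-1$ this expression equals $q(y)$, as required. If the claim holds for each $ya$, the scan reaches $ya$ and continues with probability $q(ya)-\mu(ya)$. Summing over $a$ proves the claim for $y$.

So Verify stops at $y$ with probability $e(y)$ and commits $ya$ with probability $o(ya)$. A prefix with zero denominator is reached with probability zero. ∎

*Proof of Corollary 2.2.* Replace each use of Verify by the sequential procedure of Lemma 2.1, and process the windows of a round one after another. This does not change the law of what the scheduler sees.

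Condition on the scheduler's coins and on all the uniforms $U$. The process now repeatedly selects a node whose ancestors have been drawn, draws its value from its target row, and tosses its mark. A complete assignment of values $y$ and marks $z$ determines the order of selection. Its probability is therefore

$$\prod_v p_v(y_v\mid y_{<v})\,h_v(y)^{z_v}(1-h_v(y))^{1-z_v}.\qquad∎$$

### A.2 Proof of Theorem 3.7

A true sample is correlated with the target rows along it, whereas a guess cannot be correlated with rows that have not been read. We use this to show that each round advances by at most one layer of error $O(\log BN)$.

Add a node $\top$ that descends from all other nodes and has no row. Put $n=N+1$, $\Gamma=3Bn^3$ and $K=2\ln\Gamma$, so that $J=3K+1$.

A *position* is a pair $(v,x)$, where $x$ assigns values to the strict ancestors of $v$. A call at $(v,x)$ *exposes* all positions $(u,x_{<u})$ with $u\le v$, and we give the algorithm all their rows. We count the output $\hat Y$ as a call at $(\top,\hat Y)$ in round $R+1$. Each round exposes at most $nB$ positions.

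**Layers.** For a target $p$ and an assignment $y$, let $V_1(y)=V\cup\{\top\}$ and

$$V_{t+1}(y)=\Big\{v:\sum_{u<v,\ u\in V_t(y)}h_u(y)>K\Big\}.$$

These sets decrease with $t$ and are closed under taking descendants. Whether $v\in V_t(y)$ depends only on the rows along $y$ at strict ancestors of $v$. Let $H(y)$ be the last $t$ with $V_t(y)$ nonempty. Then $H(y)\le n$ and $\top\in V_{H(y)}(y)$. Define

$$\Psi_{v,t}(y)=\prod_{u<v,\ u\in V_t(y)}\frac{p_u(y_u\mid y_{<u})}{q_u(y_u\mid y_{<u})},$$

which depends on $y$ only through $y_{<v}$. A zero denominator forces a zero numerator almost surely, and we set $0/0=0$.

**Guesses rarely have large $\Psi$.** Call a position $(v,x)$ exposed in round $t\le n$ *lucky* if $\Psi_{v,t}(x)>\Gamma$ and none of the rows in that product was exposed before round $t$.

Condition on the algorithm's coins and on the history before round $t$. This fixes the positions exposed in round $t$, and the unexposed rows remain independent with means $q$. For one such position $(v,x)$, reveal the unexposed rows along $x$ at strict ancestors of $v$, in topological order. Membership of $u$ in $V_t(x)$ is determined before the row at $u$ is revealed. Hence the product of the previously unexposed factors of $\Psi_{v,t}(x)$ has mean at most 1.

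By Markov's inequality, the position is lucky with probability at most $1/\Gamma$. Some position is lucky with probability at most $n^2B/\Gamma=1/(3n)$.

**True samples have large $\Psi$.** Call $y$ *typical* if $\Psi_{v,t}(y)>\Gamma$ whenever $t\le n$ and $v\in V_{t+1}(y)$.

Fix $p$, $v$ and $t$, and reveal $Y\sim P$ in topological order. Both $h_u(Y)$ and membership of $u$ in $V_t(Y)$ are known before $Y_u$ is revealed. The factor $e^{h_u}\sqrt{q_u(Y_u\mid Y_{<u})/p_u(Y_u\mid Y_{<u})}$ has conditional mean $e^{h_u}(1-h_u)\le1$. Therefore

$$\mathbb E\Big[\Psi_{v,t}(Y)^{-1/2}\exp\sum_{u<v,\ u\in V_t(Y)}h_u(Y)\Big]\le1.$$

If typicality fails at $(v,t)$, the variable in brackets exceeds $\Gamma^{-1/2}e^K\ge\Gamma$. So $Y$ is atypical with probability at most $n^2/\Gamma\le1/(3n)$.

**One layer per round.** Suppose $\hat Y$ is typical and no position is lucky. We show by induction on $t\le n$ that no position $(v,\hat Y_{<v})$ with $v\in V_t(\hat Y)$ is exposed before round $t$. This is vacuous for $t=1$.

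Assume it for $t$, and let $v\in V_{t+1}(\hat Y)$. Its position is not exposed before round $t$, and neither is any row in $\Psi_{v,t}(\hat Y)$. By typicality, exposing this position in round $t$ would make it lucky. This completes the induction. Taking $v=\top$ gives $H(\hat Y)\le R+1$.

**Few marks per layer.** Condition on $p$ and $Y$. For $v\in V_t(Y)\setminus V_{t+1}(Y)$, the strict ancestors of $v$ in $V_t(Y)$ have total error at most $K$. They carry more than $3K$ marks with probability at most $e^{(e-1)K-3K}\le1/\Gamma$.

Outside an event of probability $1/(3n)$, this happens for no $v$. Applying it to the last node of a path in each layer shows that the path has at most $3K+1$ marks in that layer. Thus $\ell\le JH(Y)$.

**Conclusion.** The laws of $(p,\hat Y)$ and $(p,Y)$ are within total variation distance $\zeta$. Hence

$$\begin{aligned}\Pr(R\le r)&\le\tfrac1{3n}+\Pr\big(\hat Y\text{ is atypical or }H(\hat Y)\le r+1\big)\\&\le\tfrac2{3n}+\zeta+\Pr\big(H(Y)\le r+1\big)\\&\le\tfrac1n+\zeta+\Pr\big(\ell\le J(r+1)\big).\end{aligned}$$

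For $\zeta=0$, summing the complementary probabilities over $r=0,\dots,N-1$ gives

$$\mathbb ER\ge\sum_{j=1}^N\Pr(\ell/J>j)-1\ge\Lambda/J-2.\qquad∎$$

### A.3 Proof of Theorem 3.11

Let $k=\max(1,\lfloor2^{-10}/\delta\rfloor)$, so that $k\delta\ge2^{-11}$. A window of at most $k$ nodes is committed in full with probability at least $1/2$. This is immediate for $k=1$, and otherwise follows from Lemma 3.2 with $m\le k\delta\le2^{-10}$. We partition $G$ into blocks of at most $k$ nodes.

**Levels.** Let $a(v)$ be the largest $t$ with $v\in U_t$ in Lemma 3.9, and define $b(v)$ in the same way for the reversed graph. By that lemma, both are $O(1+\Lambda_G(\delta))$. Along an edge, $a$ does not decrease and $b$ does not increase.

Call $a(v)-b(v)$ the *level* of $v$. Comparable nodes of equal level agree in both $a$ and $b$. So every node has fewer than $k$ strict ancestors and fewer than $k$ strict descendants in its own level.

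**Blocks.** Let $F(u)$ now be the set of nodes $v\ge u$ in the level of $u$. Each such set has at most $k$ nodes, and each node lies in at most $k$ of them. The *scale* of $u$ is the power of two $M$ with $M/2<|F(u)|\le M$.

Put $\lambda'=12\ln(2k)$. For each level and scale $M$ we seek a subset $\Pi$ of the level such that

$$1\le|\Pi\cap F(u)|\le2\lambda'\quad\text{for all }u\text{ of that level and scale.}$$

Include each node of the level independently with probability $\min(1,\lambda'/M)$. The requirement fails for a given $u$ with probability at most $e^{-\lambda'/2}+e^{-\lambda'/3}\le1/(8k^4)$. Each failure event shares variables with fewer than $k^2$ others.

The Lovász local lemma states that events of probability at most $\pi$, each sharing independent variables with at most $j$ others, can all be avoided if $e\pi(j+1)\le1$. So $\Pi$ exists, and it can be found in expected polynomial time (Moser and Tardos, 2010).

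A block is a class of nodes with the same level, the same scale and the same set $S(u)=\Pi\cap F(u)$. The sets $F(u)$ of its nodes share a pivot, so it has at most $k$ nodes.

An edge between different blocks strictly increases the triple (level, $-M$, $-|S|$) in lexicographic order. Thus the graph of blocks is acyclic, and each of its paths has at most

$$r=O\big(\log^2(2k)\cdot(1+\Lambda_G(\delta))\big)$$

blocks. Its in-degree is at most $k\Delta$, so it has at most $N(k\Delta+1)^r$ paths.

**Execution.** Start each block as soon as its parent blocks have finished. In each round, verify all its remaining nodes as one window. The output is exact by Corollary 2.2. Each attempt finishes the block with conditional probability at least $1/2$, so there are at most $2N$ target calls in expectation.

The total number of rounds $R$ is the largest sum of block running times along a path of blocks. Given the history at its start, a block's running time $t$ satisfies $\mathbb E(3/2)^t\le3$. The blocks on a fixed path run one after another. Summing over paths gives

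$$\mathbb E(3/2)^R\le N(k\Delta+1)^r\,3^r.$$

Jensen's inequality yields $\mathbb ER=O(r\log(2k\Delta)+\log N)$. ∎

### A.4 Proof of Theorem 4.1

Let $\varepsilon=2^{1/k}-1\le1/k$, $D=k(k+1)$ and $w=32D$. The programs are indexed by a secret $b\in\{0,1\}^k$. Each starts with $w$ tasks carrying the empty bit string, and runs for $k$ epochs of $k+1$ generations.

In the first generation of an epoch, each task draws a fair bit and spawns one child, whose string has that bit appended. The approximation is exact on these steps.

In the other $k$ generations, each task spawns either two children carrying its string or none. The approximation makes this choice fairly. The target chooses two children with probability $(1+\varepsilon)/2$ if the string is a prefix of $b$, and chooses fairly otherwise.

**The output contains the secret.** Let $C_j$ count the tasks in generation $j$ whose string is a prefix of $b$. Since $(1+\varepsilon)^k=2$, the ratio $\nu_j=\mathbb EC_j/w$ stays in $[1/2,1]$, and $\nu_D=1$.

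Each task's number of such children has variance at most 1. So the martingale $C_j/\nu_j$ has increments of variance at most $4w$. Chebyshev's inequality gives $\Pr(C_D=0)\le4D/w=1/8$.

The expected size of a generation grows by at most $w$ per step. The total number of tasks $N$ therefore satisfies $\mathbb EN\le(D+1)^2w=O(k^6)$. Put $n_0=8(D+1)^2w$. With probability at least $3/4$, the output has at most $n_0$ tasks and one of them carries $b$.

**Claims 1 and 2.** Suppose that, given the forest, tasks are flagged independently with probabilities at most $\pi$. There are at most $N$ maximal paths, each with at most $D+1$ tasks. Bounding the exponential moment on each path and applying Jensen's inequality, the expected largest number of flags on a path is at most

$$\ln\mathbb EN+(e-1)\pi(D+1).$$

For marks we may take $\pi=\varepsilon^2/2$, which gives $\Lambda=O(\log k)$.

In node-wise speculation, given the output, the committed tests reject independently. A task with value $a$ was rejected with probability $(1-q(a)/p(a))_+\le\varepsilon$. The number of rounds is at most one more than the largest number of rejections on a path, so its expectation is $O(k)$.

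**Claim 3.** Choose $b$ uniformly and fix the algorithm's coins. Only calls at branching steps are informative. Their answers in a round are determined by the longest queried string that is a prefix of $b$, if there is one. Each round thus has at most $B+1$ outcomes.

Within $r$ rounds the algorithm can produce at most $(B+1)^r$ different outputs. Those with at most $n_0$ tasks together carry at most $(B+1)^rn_0$ strings. Averaging over the coins and using exactness,

$$\Pr(R\le r)\le\tfrac14+(B+1)^r\,n_0\,2^{-k}.$$

The right side is at most $1/2$ whenever $r\le(k-\log_2(4n_0))/\log_2(B+1)$. Since $n_0=O(k^6)$, for large $k$ we get $\mathbb ER=\Omega(k/\log(2B))$ on average over $b$, and hence for some $b$. ∎
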